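\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\def\A{\mathcal{A}}
\def\Pc{\mathcal{P}}
\def\R{\mathbb{R}}
\def\e{{\bf e}}
\def\ei{{\e^{(i)}}}
\def\ej{{\e^{(j)}}}
\def\eps{\varepsilon}
\def\spn{\operatorname{sp}}
\def\done{\hfill\rule{7pt}{7pt}\medskip}

\title{\LARGE \bf On the Nonexistence of Polynomial Lyapunov Functions of
Subexponential Degree for Equal-Neighbor Consensus on Switching Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The equal-neighbor consensus algorithm, run on arbitrarily switching
connected undirected graphs with $n\geq 8$ nodes, is known to have no
quadratic Lyapunov function \cite{OT08}. We prove that any nonconstant
polynomial that is nonincreasing under all iterations of this algorithm has
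degree at least $2^{n/6}/(10n)^2$. We also show that, for large $n$, the
least possible degree lies between $T(\lfloor n/13\rfloor)^{1/20}$ and
$n^2T(n)$, where $T(n)$ is the worst-case convergence time on $n$ nodes.
\end{abstract}

\section{Introduction}

We study a group of $n$ agents, each of which repeatedly replaces its value
by the average of the values in its neighborhood. The communication graph is
undirected and connected, and may change arbitrarily between iterations. The
values converge to a consensus, and the usual proof tracks the difference
between the largest and the smallest of them. This function is not smooth.
Jadbabaie, Lin, and Morse \cite{JLM03} found numerically that it cannot be
replaced by a quadratic function when $n=10$, and Olshevsky and Tsitsiklis
\cite{OT08} proved this for every $n\geq 8$.

When a switched linear system has no quadratic Lyapunov function, the
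standard next step is to search among polynomials of higher degree
\cite{PJ08}. The result of \cite{OT08} leaves open the possibility that
degree four is enough for every $n$. In this note, we show that the required
degree grows at least exponentially with $n$. We do not assume that the
polynomial is convex, homogeneous, a sum of squares, or strictly decreasing.
We then show that the required degree is governed by the worst-case
convergence time: for large $n$, each is bounded by a fixed power of the
other, up to a constant factor in the number of agents.

Section II describes the model and reviews earlier work. Section III states
and proves the exponential lower bound. Section IV gives a degree for which a
Lyapunov function does exist, and relates the least such degree to the
convergence time.

\section{The Equal-Neighbor Algorithm}

Let $n\geq 3$. All graphs in this note are undirected and have a self-loop at
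every node; self-loops are ignored when we speak of stars and leaves. Given a
graph $G(t)$ on $\{1,\ldots,n\}$, let $N_i(t)$ be the set of neighbors of
$i$, including $i$ itself. The {\it symmetric, equal-neighbor} algorithm is
\[
x_i(t+1)=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\]
or $x(t+1)=A(t)x(t)$. We denote by $\A$ the set of matrices obtained in this
way from connected graphs. We write $\e$ for the all-ones vector, $\ei$ for
the $i$th unit vector, and $\spn(x)=\max_i x_i-\min_i x_i$ for the span of
$x$. Every $A\in\A$ satisfies $A\e=\e$ and $\spn(Ax)\leq\spn(x)$.

The {\it convergence time} $T(n)$ is the least $t$ such that
\[
\spn(A_t\cdots A_1x)\leq \tfrac12\spn(x),\qquad
\mbox{for all } A_1,\ldots,A_t\in\A \mbox{ and } x\in\R^n.
\]
It is finite, by the classical convergence argument \cite{TBA86,JLM03}. Any
product of $n-1$ matrices from $\A$ has all entries at least $n^{-(n-1)}$,
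and so contracts the span by a factor of $1-n^{-(n-2)}$. This gives
$T(n)\leq n^{n-1}$. An exponential lower bound on $T(n)$ is proved in
\cite{OT13}, where the result is attributed to Cao, Spielman, and Morse. The
proof uses stars whose center changes at every step, as in the work of Avin,
Kouck\'y, and Lotker \cite{AKL08} on random walks. We will use the same
device.

The closest earlier result is the main theorem of \cite{OT08}. It states that
for $n\geq 8$, no nonzero nonnegative quadratic form $Q$ with $Q(\e)=0$
satisfies $Q(Ax)\leq Q(x)$ for all $A\in\A$ and all $x$. We are not aware of
an earlier result that excludes any higher even degree for this model. For
general stable switched linear systems, the degree of a polynomial Lyapunov
function cannot be bounded in terms of the dimension; see \cite{MBC06} for
continuous time and \cite{AJ16} for discrete time. The explicit examples in
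those papers are obtained by tuning the entries of the matrices toward the
boundary of stability. They do not apply to $\A$, which is completely
determined by $n$.

\section{The Construction}

We ask as little as possible of a polynomial Lyapunov function.

\begin{definition}\label{d:P}
The class $\Pc$ consists of all nonconstant polynomials $p:\R^n\to\R$ such
that
\[
p(Ax)\leq p(x),\qquad \mbox{for all } A\in\A \mbox{ and } x\in\R^n.
\]
We let $D(n)$ be the least degree of an element of $\Pc$.
\end{definition}

The class $\Pc$ is nonempty, by Theorem \ref{th:time}(a) below, whose proof
does not use this section. Our main result is the following.

\begin{theorem}\label{th:main}
For every $n\geq 3$,
\[
D(n)\geq \frac{2^{n/6}}{(10n)^2}.
\]
\end{theorem}

The constants have not been optimized. For small $n$, the theorem of
\cite{OT08} gives more information than this bound.

The proof has three steps. First, as in \cite{OT08}, we make $p$ invariant
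under permutations of the agents. Second, we find a plane of states in which
two groups of agents store two numbers $a_1$ and $a_2$. The algorithm can
move from $(1,s)$ to $(1,1)$ and back, for any $s\in[0,1]$, with an
exponentially small error, and it lands exactly in the plane each time. Hence
$p$ is almost constant on the boundary of the square
$\max\{|a_1|,|a_2|\}\leq 1$. Third, we show that a homogeneous polynomial can
follow the corner of a square so closely only if its degree is very large.

\begin{lemma}\label{l:taylor}
Let $V$ be $d$ times continuously differentiable near a point $c\e$, and
suppose that $V(Ax)\leq V(x)$ for all $A\in\A$ and all $x$ near $c\e$. If the
Taylor expansion of $V$ at $c\e$ has a nonzero homogeneous term of degree
between $1$ and $d$, then the lowest such term belongs to $\Pc$.
\end{lemma}

\noindent{\bf Proof:}
Let $g$ be this term and $j$ its degree. Since
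$A(c\e+\eta x)=c\e+\eta Ax$, we have
$\eta^jg(Ax)\leq\eta^jg(x)+o(\eta^j)$ as $\eta\downarrow0$. Therefore,
$g(Ax)\leq g(x)$. \done

In particular, Theorem \ref{th:main} is not confined to polynomials. If a
smooth function is nonincreasing under every $A\in\A$, then all its
derivatives of orders $1,\ldots,D(n)-1$ vanish at every consensus point.

The next lemma puts $p$ in a convenient form. The last part of its proof
follows the orbit of a zero of $p$, an idea that is also used in \cite{AJ16}.

\begin{lemma}\label{l:normal}
We have $D(n)\geq2$. There exists $p\in\Pc$ that is homogeneous of degree
$D(n)$, invariant under permutations of the coordinates, nonnegative, and
zero only at the multiples of $\e$.
\end{lemma}

\noindent{\bf Proof:}
Let $d=D(n)$. Applying Lemma \ref{l:taylor} at the origin to an element of
$\Pc$ of degree $d$, and using the minimality of $d$, we obtain some
$p\in\Pc$ that is homogeneous of degree $d$.

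Suppose that $d=1$, so that $p(x)=\pi^Tx$ with $\pi\neq0$. Considering both
$x$ and $-x$, we get $\pi^TA=\pi^T$ for all $A\in\A$. The complete graph then
forces $\pi$ to be a multiple of $\e$. This is impossible, because the matrix
of a star is not doubly stochastic. Thus, $d\geq2$.

By Lemma \ref{l:taylor} and minimality, the polynomial
$x\mapsto p(c\e+x)-p(c\e)$ has no terms of degree less than $d$, so it equals
$p(x)$. Setting $x=c\e$ gives $2^dp(c\e)=2p(c\e)$. It follows that $p(c\e)=0$
and
\begin{equation}\label{eq:trans}
p(x+c\e)=p(x),\qquad\mbox{for all } x \mbox{ and } c.
\end{equation}
The complete graph maps $x$ to $\bar x\e$, where $\bar x$ is the average of
the components of $x$. Hence $p(x)\geq p(\bar x\e)=0$.

Since $\A$ is closed under renaming the nodes, the polynomial $p(\Pi x)$
belongs to $\Pc$ for every permutation matrix $\Pi$. We replace $p$ by the
sum of these nonnegative polynomials. This makes $p$ permutation invariant
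and preserves the properties obtained so far.

It remains to locate the zeros. Suppose that $p(x)=0$ and $x_i\neq\bar x$.
Write $x=c\e+\beta\ei+w$, where $w_i=0$ and $\e^Tw=0$; then $\beta\neq0$. Let
$A$ be the matrix of the star centered at $i$, and let
$\theta=2/n-1\in(-1,0)$. We have $Aw=w/2$ and $A\ei=(\e+\theta\ei)/2$. By
(\ref{eq:trans}),
\[
0=p(A^tx)=2^{-td}\,p(w+\theta^t\beta\ei),\qquad t=0,1,2,\ldots
\]
The polynomial $s\mapsto p(w+s\ei)$ thus has infinitely many roots. We have
shown that
\begin{equation}\label{eq:line}
p(x)=0 \mbox{ and } x_i\neq\bar x\quad\Longrightarrow\quad
p=0 \mbox{ on } x+\R\ei.
\end{equation}
If $p$ has a zero $x$ that is not a multiple of $\e$, then $p$ vanishes on
$E=x+\operatorname{span}\{\ei : i\in I\}$ for some nonempty set $I$. For
$j\notin I$, the affine function $y\mapsto y_j-\bar y$ is nonconstant on $E$,
and is therefore nonzero on a dense subset of $E$. By (\ref{eq:line}) and
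continuity, $p$ vanishes on $E+\R\ej$. Repeating this step gives $p\equiv0$,
a contradiction. \done

We now turn to polynomials in one and two variables. Derivative bounds of the
following kind are due to Harris \cite{H97}. We include a proof in order to
have explicit constants.

\begin{lemma}\label{l:harris}
Let $d\geq2$ and $L=3+\ln d$. If a real polynomial $g$ satisfies
$|g(t)|\leq(1+|t|)^d$ for all $t\in\R$, then $|g'(0)|\leq4dL$ and
$|g''(0)|\leq8d^2L^2$.
\end{lemma}

\noindent{\bf Proof:}
We may assume that $g\neq0$. Poisson's formula for a half-plane, applied to
each linear factor of $g$, gives
\[
\ln|g(\xi+\mathrm{i}\eta)|\leq\frac1\pi\int_{-\infty}^{\infty}
\frac{\ln|g(\xi+\eta u)|}{1+u^2}\,du,\qquad \xi,\eta\in\R.
\]
Let $\rho=1/(dL)$. For every complex $z$ with $|z|\leq\rho$, we obtain
\[
\ln|g(z)|\leq d\rho+\frac{2d}{\pi}\int_0^\infty\frac{\ln(1+\rho u)}{1+u^2}\,du.
\]
The integral over $[0,1/\rho]$ is at most $(\rho/2)\ln(1+\rho^{-2})$. The
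integral over $[1/\rho,\infty)$ is at most
$\rho\int_1^\infty v^{-2}\ln(1+v)\,dv=2\rho\ln2$. The sum of these bounds is
at most $\rho(2+\ln(1/\rho))$, so
\[
\ln|g(z)|\leq d\rho\,\big(3+\ln(1/\rho)\big)=1+\frac{\ln L}{L}<\ln4.
\]
The result follows from Cauchy's estimates on the disc $|z|\leq\rho$. \done

We call a homogeneous polynomial $F(a_1,a_2)$ {\it admissible} if it is
nonnegative and
\[
F(a_1,a_2)=F(a_2,a_1)=F(-a_1,a_2),\qquad F(1,1)=1.
\]
A set $\Gamma\subset[0,1]$ is {\it $\eps$-dense} if every point of $[0,1]$ is
within distance $\eps$ of a point of $\Gamma$.

\begin{lemma}\label{l:corner}
Let $F$ be admissible, of degree $d\geq2$, and let $f(s)=F(1,s)$. Suppose
that for some $\eps\in(0,1)$:
\begin{itemize}
\item[(a)] $f(s)\geq(1-\eps)^d$ for all $s\in[0,1]$;
\item[(b)] $f(s)\leq(1-\eps)^{-d}$ for all $s$ in an $\eps$-dense set.
\end{itemize}
Then, $128\,d\,(3+\ln d)^2\geq1/\eps$.
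\end{lemma}

\noindent{\bf Proof:}
Let $L=3+\ln d$, and suppose that $128dL^2\eps<1$. Let $M$ be the maximum of
$f$ on $[0,1]$. The polynomial $f$ is even, and $f(s)=|s|^df(1/|s|)$ for
$s\neq0$. Therefore, $0\leq f(s)\leq M\max\{1,|s|\}^d$ on $\R$. For any
$s\in[0,1]$, Lemma \ref{l:harris} applies to $g(t)=f(s+t)/M$, and yields
\[
|f'(s)|\leq4dLM,\qquad |f''(s)|\leq8d^2L^2M.
\]
By (b), we have $M\leq(1-d\eps)^{-1}+4dL\eps M\leq 128/127+M/32$, so that
$M\leq2$.

By symmetry, the two partial derivatives of $F$ at $(1,1)$ are equal. By
Euler's identity, they add up to $d$. Hence $f'(1)=d/2$. With
$h=1/(32dL^2)$, condition (a) and Taylor's theorem give
\[
1-d\eps\leq f(1-h)\leq1-\frac{hd}{2}+8h^2d^2L^2=1-\frac1{128L^2}.
\]
This contradicts $128dL^2\eps<1$. \done

We next describe the plane of states. Fix integers $r\geq1$ and $m\geq2r+2$,
with $2m+1\leq n$. Partition the nodes into a {\it ground} node $o$, a set
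$H$ of $m$ nodes, a mirror image $H'=\{i' : i\in H\}$, and $n-2m-1$
{\it spare} nodes. A vector $x$ is {\it odd} if $x_{i'}=-x_i$ for all
$i\in H$, and $x$ is zero at $o$ and at the spare nodes.

Take any connected graph on $H\cup\{o\}$, add its mirror image on
$H'\cup\{o\}$, and make the spare nodes leaves of $o$. The resulting graph is
connected, and its matrix maps odd vectors to odd vectors, because the values
seen by $o$ cancel. On $H$, it acts as an equal-neighbor iteration in which
the value of $o$ is held at zero. We call this a {\it grounded iteration}.

An odd vector is {\it standard, with amplitudes $(a_1,a_2)$}, if $H$ can be
partitioned into:
\begin{itemize}
\item[(i)] a set $R_1$ of $r$ nodes with value $a_1$, and a set $R_2$ of $r$
nodes with value $a_2$;
\item[(ii)] two nodes with values $\frac{r+1}{r+2}a_1$ and
$\frac{r+1}{r+2}a_2$;
\item[(iii)] $m-2r-2$ {\it free} nodes with value zero.
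\end{itemize}
Let $p$ be as in Lemma \ref{l:normal}. Its value at a standard vector depends
only on the amplitudes, and we denote it by $F(a_1,a_2)$. This is a
nonnegative homogeneous polynomial of degree $D(n)$. Exchanging the two
amplitudes, or changing the sign of one of them, only permutes the $n$
components of the vector. Also, $F(1,1)>0$ by Lemma \ref{l:normal}. After
scaling $p$, the polynomial $F$ is therefore admissible.

\begin{lemma}\label{l:collapse}
Suppose that a sequence of grounded iterations takes a standard vector with
amplitudes $(c_1,c_2)$ to a vector $x$. Let $C_1,C_2\subset H$ be disjoint
sets of $r+1$ nodes each, and let $a_1,a_2$ be the averages of $x$ over these
sets. Then, $F(a_1,a_2)\leq F(c_1,c_2)$.
\end{lemma}

\noindent{\bf Proof:}
We perform one more iteration. Make each $C_j$ a clique, join one of its
nodes to $o$, and do the same for the mirror images. Let
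$Z=H\setminus(C_1\cup C_2)$, let $Z'$ be its mirror image, and make
$Z\cup Z'\cup\{o\}$ a clique. Make the spare nodes leaves of $o$. This graph
is connected.

Since $x$ is odd, the nodes of $Z\cup Z'\cup\{o\}$ and the spare nodes all
receive the value zero. The node of $C_j$ that is joined to $o$ receives
$\frac{r+1}{r+2}a_j$, and the other $r$ nodes of $C_j$ receive $a_j$. The new
vector is thus standard, with amplitudes $(a_1,a_2)$. No iteration has
increased $p$. \done

\noindent{\bf Proof of Theorem \ref{th:main}:}
The bound is less than one if $n\leq16$, so assume that $n\geq17$. Let
\[
r=\lfloor(n-11)/6\rfloor,\qquad m=3r+5,\qquad \eps=2^{-r},\qquad d=D(n).
\]
Then $2m+1\leq n$, and a standard vector has $r+3$ free nodes. We verify the
two conditions of Lemma \ref{l:corner} for $f(s)=F(1,s)$.

{\it Condition (a).} Start from a standard vector with amplitudes $(1,s)$,
where $s\in[0,1]$, and let $R_1=\{h_1,\ldots,h_r\}$. For $t=1,\ldots,r$,
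perform the grounded iteration given by the star on $H\cup\{o\}$ with center
$h_t$. By induction, $h_t$ still has the value $1$ when it becomes the
center, because it has only been averaged with centers of value $1$.
Consequently, a node of $H\setminus R_1$ with initial value $\xi$ ends with
the value $1-\eps(1-\xi)$.

Let each of $C_1$ and $C_2$ consist of $\lfloor r/2\rfloor$ nodes of $R_2$
and $\lceil r/2\rceil+1$ free nodes. The two sets have the same average
$a\in[1-\eps,1]$. By Lemma \ref{l:collapse},
\[
f(s)\geq F(a,a)=a^d\geq(1-\eps)^d.
\]

{\it Condition (b).} Start from a standard vector with amplitudes $(1,1)$.
Fix an integer $j=\sum_{t=1}^rb_t2^{t-1}$, with digits $b_t\in\{0,1\}$. Let
$C_2$ consist of $r+1$ free nodes, and let $C_1$ consist of $R_2$ and one
other free node. Use the same $r$ stars as before, except that whenever
$b_t=0$, the nodes of $C_2$ are leaves of $o$ instead of $h_t$.

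At step $t$, the common value $\xi$ on $C_2$ is replaced by $(\xi+b_t)/2$, so
its final value is $j\eps$. The nodes of $R_2$ keep the value $1$, and the
free node in $C_1$ ends at $1-\eps$. The average over $C_1$ is therefore
$a=1-\eps/(r+1)$. With $s_j=j\eps/a$, Lemma \ref{l:collapse} gives
\[
1\geq F(a,j\eps)=a^df(s_j)\geq(1-\eps)^df(s_j),\qquad j=0,\ldots,2^r-1.
\]
The points $s_j$ start at $0$, are spaced $\eps/a\leq2\eps$ apart, and end in
$[1-\eps,1]$. They form an $\eps$-dense set.

Lemma \ref{l:corner} now yields
$128\,d\,(3+\ln d)^2\geq2^r\geq2^{(n-16)/6}$. If $d\geq2^{n/6}$, we are done.
Otherwise, $3+\ln d\leq0.3n$, and the theorem follows from
$128\cdot(0.3)^2\cdot2^{8/3}<100$. \done

\section{Existence of a Polynomial Lyapunov Function, and the Convergence Time}

Which degree is sufficient? The answer can be given in terms of $T(n)$. Part
(a) of the next theorem is a standard construction, which sums over all
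products of a given length; compare with the bounds on the joint spectral
radius in \cite{BN05,PJ08}. The new statement is the converse in part (b).

\begin{theorem}\label{th:time}
\begin{itemize}
\item[(a)] Let $n\geq3$ and $d=n(n-1)T(n)$. There exists a nonnegative,
convex, homogeneous polynomial $p$ of degree $d$, such that
$p(Ax)\leq p(x)-\frac12\spn(x)^d$ for all $A\in\A$ and all $x$. In
particular, $D(n)\leq n^2T(n)$.
\item[(b)] For all sufficiently large $n$, we have
$D(n)\geq T(\lfloor n/13\rfloor)^{1/20}$.
\end{itemize}
\end{theorem}

In Section III, the stars served to copy the value held by one group of nodes
onto a larger group. To prove part (b), we show that {\it any} slowly
converging trajectory can be used for the same purpose. The square root of
such a trajectory satisfies the update rule as an inequality, with room to
spare at a node that has a much larger neighbor. We use this room to attach
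the group that is to be filled.

\begin{lemma}\label{l:fill}
Let $k\geq3$, $q\geq2$, and $J\geq1$ be integers, let $W=Jq(q+1)+1$, and
suppose that
\begin{equation}\label{eq:slow}
T(k)>2^{8J+4}\,W.
\end{equation}
Let $R$ and $P$ be disjoint sets of $k$ and $q$ nodes, with initial values
$1$ and $0$, respectively. There exists a finite sequence of connected graphs
on $R\cup P\cup\{o\}$ whose grounded iterations bring all nodes of $P$ to a
common value $\lambda\in[1-(3/4)^J,1]$.
\end{lemma}

\noindent{\bf Proof:}
Let $\delta=2^{-8J-4}$. By (\ref{eq:slow}), there is a trajectory of the
algorithm on $k$ nodes that retains more than half of its span after
$W/\delta$ steps. Divide these steps into $1/\delta$ intervals of length $W$.
During one of them, the span is multiplied by at least
$2^{-\delta}\geq1-\delta$. After an affine change of values, we obtain
connected graphs $G(0),\ldots,G(W-1)$ on $R$, with neighborhoods $N_i(t)$,
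and a corresponding trajectory $y(t)\in[0,1]^k$, such that
\begin{equation}\label{eq:ref}
\min_iy_i(t)\leq\delta,\qquad \max_iy_i(t)\geq\tfrac12,\qquad t=0,\ldots,W.
\end{equation}

We now construct the grounded trajectory $x(t)$. It is convenient to work
with $z_i(t)=1-x_i(t)$. These numbers obey the same averaging rule, with
$z_o=1$, and they stay in $[0,1]$. Let $\bar z(t)$ be their average over $P$.
The construction has phases $j=0,\ldots,J$. In phase $j$, we set
\[
b=(3/4)^j,\qquad \phi_i(t)=2\cdot12^j\sqrt{y_i(t)},
\]
and maintain the inequalities
\begin{equation}\label{eq:inv}
z_i(t)\leq\phi_i(t)\quad\mbox{for all } i\in R,\qquad\qquad \bar z(t)\leq b.
\end{equation}
They hold for $j=0$ and $t=0$. Note that
\begin{equation}\label{eq:rms}
\phi_i(t+1)=\Big(\frac1{|N_i(t)|}\sum_{l\in N_i(t)}\phi_l(t)^2\Big)^{1/2}
\geq\frac1{|N_i(t)|}\sum_{l\in N_i(t)}\phi_l(t).
\end{equation}

At time $t<W$, we use the graph $G(t)$ on $R$, and join $o$ to a node $g$
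with $y_g(t+1)\geq1/2$. Since $\phi_g(t+1)>1$, the bound
$z_g(t+1)\leq\phi_g(t+1)$ is automatic. The set $P$ will be attached to a
single node $v\in R$. By (\ref{eq:inv}) and (\ref{eq:rms}), we then have
$z_i(t+1)\leq\phi_i(t+1)$ for all $i\in R\setminus\{v\}$. We choose $v$ from
\[
U=\{i\in R : \phi_i(t)\leq b/2\}.
\]
By (\ref{eq:ref}), $U\neq R$. Also, $U$ is nonempty, because
$2\cdot12^j\sqrt\delta=\frac12\,12^j16^{-J}\leq b/2$. For $j<J$, we
distinguish two cases.

{\it Case 1: some $v\in U$ has $\phi_v(t+1)\geq b/12$.} Make all nodes of $P$
leaves of $v$. Then,
\[
\bar z(t+1)=\frac{\bar z(t)+z_v(t)}2\leq\frac{3b}4.
\]
If $v\neq g$, then $z_v(t+1)$ is a convex combination of $\bar z(t)$ and the
average of $z(t)$ over $N_v(t)$. Thus, whether or not $v=g$,
\[
z_v(t+1)\leq\max\{b,\phi_v(t+1)\}\leq12\,\phi_v(t+1).
\]
The inequalities (\ref{eq:inv}) for phase $j+1$ therefore hold at time $t+1$,
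and we move to that phase.

{\it Case 2: every $v\in U$ has $\phi_v(t+1)<b/12$.} Since $G(t)$ is
connected, it has an edge between some $v\in U$ and some $u\notin U$.
Necessarily, $v\neq g$. Make $P$ a clique, and join $v$ to one node $w\in P$
with $z_w(t)\leq\bar z(t)$.

Let $\nu=|N_v(t)|$ and $\psi=\phi_v(t+1)$. Since $\phi_u(t)>b/2$, we have
$0<\psi<b/12$. The equality in (\ref{eq:rms}) gives
\[
\nu\psi-\sum_{l\in N_v(t)}\phi_l(t)
=\frac1{2\psi}\sum_{l\in N_v(t)}\big(\phi_l(t)-\psi\big)^2
\geq\frac{(\phi_u(t)-\psi)^2}{2\psi}
\geq\frac{(5b/12)^2}{b/6}>b.
\]
It follows that
\[
z_v(t+1)\leq\frac1{\nu+1}\Big(b+\sum_{l\in N_v(t)}\phi_l(t)\Big)\leq\psi.
\]
In $P$, node $w$ receives $(q\bar z(t)+z_v(t))/(q+1)$, and all other nodes
receive $\bar z(t)$. Using $z_v(t)\leq b/2$, we obtain
\begin{equation}\label{eq:cool}
\bar z(t+1)-\frac b2\leq\Big(1-\frac1{q(q+1)}\Big)\Big(\bar z(t)-\frac b2\Big).
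\end{equation}
Hence (\ref{eq:inv}) holds at time $t+1$, for the same $j$. If Case 2 occurs
$q(q+1)$ times in a row within a phase, then (\ref{eq:cool}) gives
$\bar z\leq3b/4$, and we move to phase $j+1$.

Each phase $j<J$ lasts at most $q(q+1)$ steps, so we enter phase $J$ at some
time $t\leq W-1$. In one last step, we make $P$ a clique and join all of its
nodes to one node $v\in U$. Every $i\in P$ then has
$z_i(t+1)=(q\bar z(t)+z_v(t))/(q+1)\leq(3/4)^J$. \done

\noindent{\bf Proof of Theorem \ref{th:time}:}
(a) Let $T=T(n)$ and $K=n(n-1)/2$, so that $d=2KT$ and $|\A|\leq2^K$. Define
\[
Q(x)=\sum_{i<j}(x_i-x_j)^d,\qquad
p(x)=\sum_{t=0}^{T-1}\ \sum_{A_1,\ldots,A_t\in\A}Q(A_t\cdots A_1x),
\]
where the term for $t=0$ is $Q(x)$. As a sum of even powers of linear forms,
$p$ is nonnegative and convex. Since $\spn(x)^d\leq Q(x)\leq K\spn(x)^d$,
\begin{align*}
\sum_{A\in\A}p(Ax)
&=p(x)-Q(x)+\sum_{A_1,\ldots,A_T\in\A}Q(A_T\cdots A_1x)\\
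&\leq p(x)-\big(1-2^{KT}K\,2^{-d}\big)\spn(x)^d
\;\leq\;p(x)-\tfrac12\spn(x)^d.
\end{align*}
Each term on the left is nonnegative, and the claim follows.

(b) Let $k=\lfloor n/13\rfloor$, $T=T(k)$, and $d=D(n)$. Let $r$ be the odd
element of $\{k,k+1\}$, and set
\[
q=2(r+1),\qquad m=6(r+1),\qquad
J=\Big\lfloor\frac{\log_2T}{8.2}\Big\rfloor,\qquad \eps=J(3/4)^J.
\]
For large $n$, we have $2m+1\leq12k+25\leq n$. By part (a) and Theorem
\ref{th:main}, $T\geq2^{k/6}/(100k^4)$. Hence $J\to\infty$, and
$W=Jq(q+1)+1=T^{o(1)}$. Since $2^{8J}\leq T^{8/8.2}$, both (\ref{eq:slow})
and $\eps<1$ hold for large $n$. Let $\lambda$ be given by Lemma
\ref{l:fill}. Define $F$ as in Section III, with the present values of $r$
and $m$, and let $f(s)=F(1,s)$.

Start from a standard vector with amplitudes $(1,s)$, where $s\in\R$. Split
its $2q$ free nodes into sets $P_1$ and $P_2$ of $q$ nodes each. For $i=1,2$
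simultaneously, apply the graphs of Lemma \ref{l:fill} to $k$ nodes of $R_i$,
the set $P_i$, and $o$. All remaining nodes of $H$ are leaves of $o$. The two
subsystems share only the ground node, so they evolve independently. By
linearity, they end with the value $\lambda$ on $P_1$ and $\lambda s$ on
$P_2$.

We apply Lemma \ref{l:collapse} with $C_1\subset P_1$ and two choices of
$C_2$. The first is the rest of $P_1$. The second takes half of its nodes
from $P_1\setminus C_1$ and half from $P_2$. Using also $f(-s)=f(s)$, we
obtain
\begin{equation}\label{eq:ifs}
f(s)\geq\lambda^d,\qquad\qquad
f(s)\geq\lambda^df\Big(\frac{1\pm s}2\Big).
\end{equation}
Since $\lambda\geq\lambda^J\geq1-\eps$, the first inequality gives condition
(a) of Lemma \ref{l:corner}. For condition (b), let $\Gamma_0=\{1\}$ and
$\Gamma_{l+1}=\{(1\pm s)/2 : s\in\Gamma_l\}$. The two maps halve distances,
and their images of $[0,1]$ are $[1/2,1]$ and $[0,1/2]$. By induction,
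$\Gamma_l$ is $2^{-l}$-dense, so $\Gamma_J$ is $\eps$-dense. Applying the
second inequality in (\ref{eq:ifs}) $J$ times, we get
$f(s)\leq\lambda^{-Jd}\leq(1-\eps)^{-d}$ for all $s\in\Gamma_J$.

Lemma \ref{l:corner} now gives
\[
128\,d\,(3+\ln d)^2\geq\frac{(4/3)^J}{J}=T^{\gamma-o(1)},\qquad
\gamma=\frac{\log_2(4/3)}{8.2}>0.0506.
\]
Since $\gamma>1/20$, we conclude that $d\geq T^{1/20}$ for large $n$. \done

We close with two remarks on the scope of these results.
\begin{itemize}
\item[(a)] The explicit bounds proved here are
$2^{n/6}/(10n)^2\leq D(n)\leq n^{n+1}$, and we have not determined the exact
growth rate. By Theorem \ref{th:time}, however, any sharper upper or lower
bound on the convergence time carries over to the degree. For example,
$D(n)=2^{O(n)}$ if and only if $T(n)=2^{O(n)}$.
\item[(b)] The lower bounds concern a single function that must work for all
connected graphs. They need not hold for smaller families. If all the matrices
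in a family share a positive left eigenvector, then degree two is enough
\cite{OT08}.
\end{itemize}

\end{document}
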